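# Probability Distributions from Which No Marginal Can Be Discarded

Claude

*Autonomous unpublished manuscript*

A distribution of $n$ binary variables can be approximated by storing some of its $k$th order marginals and taking their extension of maximum entropy. This paper determines how much may be lost by storing all of them but one.

For every fixed $k\ge2$ and all large $n$ we construct a distribution of entropy $O(\log n)$ which this method recovers exactly from all its $k$th order marginals. If any one marginal is discarded, the entropy of the approximation rises to within $O(\log n)$ of that of the flat distribution. For even $k$ the deficit is at most $\frac12\log n+O(1)$. This is best possible up to the additive constant: whenever all the marginals together force a deficit of at least $\log n$, some proper selection forces a deficit of $\frac12\log n-O(1)$.

## I. INTRODUCTION

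A distribution of many variables is too large to store, but its low order marginals, which we shall call tables, are small. Lewis (1959) proposed to keep the important tables and to use their extension of minimum information, that is, of maximum entropy. He showed that for suitable selections this extension is a product, and that such products can be compared from the tables alone. He expected that neglecting a table would cost some accuracy and save some complexity.

Later work has improved the selection. Chow and Liu (1968) found the best product of second order tables, and Srebro (2003) studied higher orders. The minimax entropy principle of Zhu, Wu and Mumford (1997) allows any selection, whether or not it forms a product. Carcamo *et al.* (2025) survey cases in which a small fraction of the correlations carries much of the information, and remark that such a compression is not guaranteed.

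We ask what any rule of selection can guarantee, and we make the task as easy as possible: the rule knows the distribution and need discard only one table. Independent copies of a small example lose only a bounded amount per table. We shall show that the loss can be $n\log2-O(\log n)$, nearly all the information that $n$ binary variables can hold, for every choice of the table at once. For fixed even order, the information retained in the worst case is $\frac12\log n+O(1)$, among distributions whose tables together carry at least $\log n$. For fixed odd order $k\ge3$ it is of order $\log n$, and we do not determine the coefficient.

We know of no earlier bound of this kind. The nearest work is that of Straszak and Vishnoi (2019). They prove that maximum entropy distributions are stable when the polytope of moments has facets with small coefficients, and they show that very large parameters can be necessary otherwise. Our examples also depend on large coefficients, which come from the random partition problem studied by Borgs, Chayes and Pittel (2001). The lower bound rests on polynomial Littlewood–Offord theory, and its additive constant uses a recent preprint, as explained in Section III.

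## II. THE INFORMATION RETAINED BY A SELECTION

The variables are $x_1,\dots,x_n=\pm1$, and logarithms are natural. The order $k\ge2$ is fixed and $n$ is large. The letters $c,C$ denote positive constants depending only on $k$. We write $U$ for the flat distribution, and $U_Z$, $E_Z$ for the flat distribution and the average on a set $Z$. Following Lewis, the information in a distribution and the closeness of an approximation are

$$I(P)=n\log2-H(P),\qquad I_{P-P'}=\sum_xP(x)\log\frac{P(x)}{P'(x)}.$$

A *table* of $P$ is its marginal on a set $S$ of $k$ variables. An *extension* of some tables is a distribution having those marginals. Let $I^*(P)$ be the least information of an extension of all the tables of $P$. Let $I_S(P)$ be the least information of an extension of all except the table on $S$. Discarding further tables cannot raise this minimum, so the best proper selection retains

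$$L(P)=\max_SI_S(P).$$

Every function on the cube is a multilinear polynomial $g=\sum_T\hat g(T)x_T$, where $x_T=\prod_{i\in T}x_i$. Put

$$\|g\|^2=\sum_T\hat g(T)^2,\qquad \bar g=\hat g(\emptyset),\qquad g^\circ=g-\bar g.$$

The tables are equivalent to the moments $E_Px_T$ with $|T|\le k$. Since $n>k$, discarding the table on $S$ frees only the moment of $x_S$.

For every distribution $Q$ and function $g$, the Gibbs inequality states that

$$I(Q)+E_Qg\ge-\log E_Ue^{-g},\tag{1}$$

with equality for $Q$ proportional to $e^{-g}$. The minimax theorem, applied to the left side, gives the usual dual formula

$$I_S(P)=\sup\{-\log E_Ue^{-g}:\ \deg g\le k,\ E_Pg=0,\ \hat g(S)=0\}.\tag{2}$$

Without the condition $\hat g(S)=0$, the same formula gives $I^*(P)$.

## III. A LOWER BOUND FOR THE BEST SELECTION

**Result 1.** *Let $P$ be any distribution, $L=L(P)$, and $\delta=I^*(P)-L$. If $\delta>0$, then*

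$$L\ge\tfrac12\log n-\log\Big(1+\frac{L+1}{\delta}\Big)-C.\tag{3}$$

*In particular, $I^*(P)\ge\log n$ implies $L(P)\ge\frac12\log n-C$.*

We need one known estimate. If $f$ has degree $k$ and $|\hat f(S)|\ge1$ for every $k$-set $S$, then for every real $t$

$$U(|f-t|\le\tfrac12)\le Cn^{-1/2}.\tag{4}$$

This is the dense case of the polynomial Littlewood–Offord problem, settled by Grebennikov (2026). For completeness we deduce it from the following theorem (OpenAI, 2026): for a polynomial $p$ of degree at most $d$, where $1\le d\le n$, at most $8d\sqrt n\,2^{n-1}$ edges of the cube leave the set $\{p\ge0\}$.

Apply the theorem to $A=\{\frac14-(f-t)^2\ge0\}$. No $k$-dimensional subcube lies inside $A$, because the restriction of $f-t$ to it has a coefficient of size at least one. Hence, for each $k$-set $S$, at least $2^{-k}|A|$ edges with directions in $S$ leave $A$. Summing over $\lfloor n/k\rfloor$ disjoint sets gives (4).

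The earlier Theorem 1.6 of Meka, Nguyen and Vu (2016) gives (4) with an extra factor $\exp(C(\log\log n)^2)$. Used in place of the preprints, it proves Result 1 with $C(\log\log n)^2$ in place of $C$.

We now prove (3). By duality, choose $g$ of degree at most $k$ with

$$E_Pg=0,\qquad-\log E_Ue^{-g}\ge L+\delta/2.$$

Let $Q_S$ attain $I_S(P)$. By (1), and because only one moment has been freed,

$$\delta/2\le E_{Q_S}g\le2|\hat g(S)|.$$

Thus $\gamma=\min_S|\hat g(S)|\ge\delta/4$. Let $Q=Q_S$ for a minimizing $S$, and let $g^-=\max(-g,0)$. Since $E_Ue^{-g}\le1$, another use of (1) gives

$$E_Qg^-\le I(Q)+\log E_Ue^{g^-}\le L+\log2.$$

Therefore $E_Q|g|\le2\gamma+2(L+1)$, and the integer variable $N=\lfloor g/\gamma\rfloor$ satisfies

$$E_Q|N|\le K=3+8(L+1)/\delta.$$

Comparison with the distribution proportional to $e^{-|j|/K}$ shows that its entropy under $Q$ is at most $\log K+C$. By (4), each value of $N$ has probability at most $Cn^{-1/2}$ under $U$. The log sum inequality now yields

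$$L\ge I(Q)\ge\sum_jQ(N=j)\log\frac{Q(N=j)}{U(N=j)}\ge\tfrac12\log n-\log K-C,$$

which is (3). Finally, if $I^*(P)\ge\log n$ and $L\le\frac12\log n$, then $(L+1)/\delta\le2$. This proves the last assertion.

## IV. LEVEL SETS OF A WEIGHTED SUM

The constructions use sets on which one or two linear forms are constant. We first separate the dependence of a polynomial on these forms from its behavior within a level set.

Let $V$ be a real $n\times d$ matrix and $\ell=V^{\mathsf T}x$. Call a multilinear polynomial $h$ *harmonic* for $\ell$ if $h(z+V\theta)=h(z)$ identically. For the form $\sum x_i$ this notion and the following expansion are standard; see Filmus and Mossel (2019).

**Lemma 1.** *On the cube, every polynomial of degree at most $j$ can be written as $\sum_{|\beta|\le j}\ell^\beta h_\beta$, with $h_\beta$ harmonic of degree at most $j-|\beta|$.*

For a column $b$ of $V$, let $\partial_b=\sum b_i\partial_i$. Its adjoint is $\partial_b^*x_T=\sum_{i\notin T}b_ix_{T\cup\{i\}}$, and on the cube

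$$(b\cdot x)f=\partial_bf+\partial_b^*f.$$

The harmonic polynomials are the common kernel of the $\partial_b$. A homogeneous polynomial of degree $j$ is therefore a harmonic one plus $\sum_b\partial_b^*f_b$, with each $f_b$ of degree $j-1$. Substituting $\partial_b^*f_b=(b\cdot x)f_b-\partial_bf_b$ and using induction on $j$ proves the lemma. By re-expanding, we may replace $\ell$ by any invertible affine function of $\ell$.

We next choose the forms. Fix $D\ge1$ and put $M=\lfloor2^nn^{-D-4k-4}\rfloor$. For integers $A_i\in\{0,\dots,M-1\}$ let

$$a_i=\begin{cases}10+A_i/M,&i\le2n/3,\\1+A_i/M,&i>2n/3,\end{cases}\qquad s=\sum x_i,\qquad u=\sum a_ix_i.$$

The values of $u$ lie in $\Gamma=\sum a_i+(2/M)\mathbb Z$. The *size* of a subset of $\Gamma$ will mean $2/M$ times its cardinality.

We consider three cases: $\ell=s$, $\ell=u$, and $\ell=(s,u)$. The values of $\ell$ lie in a translate of a lattice with cell volume $\omega=2$, $2/M$, and $4/M$ respectively. In each case the eigenvalues of $V^{\mathsf T}V$ lie between $cn$ and $Cn$.

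Given $c_0\in(0,1)$ and $\epsilon_n\to0$, call a level set $Z$ of $\ell$ *regular* if

$$c_0\le n^{d/2}U(Z)/\omega\le1/c_0\tag{5}$$

and if every $h$ of degree at most $k$, harmonic for $\ell$, satisfies

$$|E_Zh-\bar h|\le\epsilon_n\|h^\circ\|,\tag{6}$$

$$U_Z(h\le\bar h-c_0\|h^\circ\|)\ge c_0.\tag{7}$$

If such an $h$ is nonnegative on more than a fraction $1-c_0$ of $Z$, then (7) gives $\bar h\ge c_0\|h^\circ\|$. Together with (6), this yields

$$\|h\|\le C\bar h\le2C\,E_Zh.\tag{8}$$

Applying (8) to $h+\max_Z|h|$ gives, without a condition on the sign,

$$\|h\|\le C\max_Z|h|.\tag{9}$$

**Lemma 2.** *There are $c_0$, depending only on $k$, a sequence $\epsilon_n\to0$, and for each large $n$ a choice of weights with the following property. Let $|\sigma|\le2k$ and $\sigma\equiv n\pmod2$. Then $\{s=\sigma\}$ is regular. The sets $\{u=\tau\}$ and $\{s=\sigma,u=\tau\}$ are regular for all $\tau\in\Gamma\cap[-k,k]$ outside a set of size at most $n^{-D}$.*

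The proof uses Fourier inversion, as in the analysis of random partitions by Borgs *et al.* Write $\tau$ for a value of $\ell$ in the stated range. For $f$ of degree at most $4k$,

$$\omega^{-1}E_U[f\,1_{\ell=\tau}]=(2\pi)^{-d}\int e^{-i\theta\cdot\tau}E_U[fe^{i\theta\cdot\ell}]\,d\theta.\tag{10}$$

The integral is over $|\theta_s|\le\pi/2$ and $|\theta_u|\le\pi M/2$, a coordinate being omitted if its form is absent. Call $|\theta_s|\le\frac12$, $|\theta_u|\le\frac1{100}$ the central region and the rest the outer region. Put $t=V\theta$.

*The outer region.* Choose the $A_i$ independently and uniformly. For $|T|\le4k$,

$$|E_U[x_Te^{i\theta\cdot\ell}]|^2\le\prod_{i\notin T}\cos^2t_i.$$

If $|\theta_u|\le\frac1{100}$ or $u$ is absent, then $|\theta_s|>\frac12$, and each $|\cos t_i|$ is at most $\cos0.39$. Otherwise the average of $\cos^2t_i$ over $A_i$ is at most $(1+\chi)/2$, where

$$\chi=\frac{|\sin\theta_u|}{M|\sin(\theta_u/M)|}\le\min\Big(1-c,\ \frac\pi{2|\theta_u|}\Big).$$

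The average of the product is thus at most $e^{-cn}$ throughout the outer region, and at most $C2^{-n}$ where $|\theta_u|\ge n$. We can consequently fix weights such that, in both cases involving $u$,

$$\sum_{|T|\le4k}\int_{\rm outer}|E_U[x_Te^{i\theta\cdot\ell}]|^2d\theta\le Cn^{4k}(ne^{-cn}+M2^{-n})\le Cn^{-D-4}.$$

Let $\rho_T(\tau)$ be the outer contribution to (10) for $f=x_T$. Parseval's identity gives

$$\omega\sum_\tau\sum_T|\rho_T(\tau)|^2\le Cn^{-D-4}.$$

After excluding values of $u$ of total size at most $n^{-D}$, we have $\sum_T|\rho_T(\tau)|^2\le n^{-3}$. The outer contribution is then at most $n^{-3/2}\|f\|$, for all $f$ simultaneously. For $\ell=s$ it is exponentially small without any exclusion.

*The central region.* Here $|t_i|\le0.61$ and

$$E_U[fe^{it\cdot x}]=f(i\tan t)\prod\cos t_i,\qquad0<\prod\cos t_i\le e^{-|t|^2/2}.$$

The Cauchy–Schwarz inequality gives, for complex vectors $z,z'$,

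$$|f(z)|\le C\|f\|(1+|z|)^{4k},$$

$$|f(z)-f(z')|\le C\|f\|\,|z-z'|(1+|z|+|z'|)^{4k}.$$

The part $|t|>\log n$ is therefore negligible. On the remainder, $|\theta|$ and $\max|t_i|$ are $O(n^{-1/2}\log n)$. We may then replace $e^{-i\theta\cdot\tau}$ by $1$, $\tan t$ by $t$, and the product of cosines by $e^{-|t|^2/2}$. Combining the two regions, we obtain

$$E_U[f\,1_{\ell=\tau}]=\frac{\omega}{\sqrt{\det(2\pi V^{\mathsf T}V)}}\big(\Lambda f+o(1)\|f\|\big),\qquad\Lambda f=Ef(i\xi),$$

where $\xi$ is a standard Gaussian vector in the column space of $V$. The error is uniform in $f$ and in the remaining $\tau$.

Taking $f=1$ proves (5). Since $|\Lambda f|\le C\|f\|$, division gives $E_Zf=\Lambda f+o(1)\|f\|$.

It suffices to prove (6) and (7) for harmonic $h$ with $\bar h=0$ and $\|h\|=1$. We have $\Lambda h=h(0)=0$, which gives (6). The multilinear form of $h^2$, evaluated at $z$, is

$$\sum_T(\partial_Th(z))^2\prod_{i\in T}(1-z_i^2).$$

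This is Parseval's identity for independent signs with means $z_i$, and hence a polynomial identity. Each $\partial_Th$ is harmonic, so $\partial_Th(i\xi)=\hat h(T)$ and $\Lambda(h^2)\ge1$.

Bonami's (1970) inequality, $(E_U|h|^p)^{1/p}\le(p-1)^{k/2}\|h\|$ for $p\ge2$, bounds $\|h^2\|$ and $\|h^4\|$ by constants. Thus

$$E_Zh=o(1),\qquad E_Zh^2\ge\tfrac12,\qquad E_Zh^4\le C.$$

Hölder's inequality bounds $E_Z|h|$, and hence $E_Zh^-$, below by a positive constant. The Paley–Zygmund inequality applied to $h^-$ gives (7). This proves the lemma.

## V. THE CONSTRUCTION FOR EVEN ORDER

**Result 2.** *For fixed even $k\ge2$ and all large $n$ there is a distribution $P$, flat on at most $n^{4k+5}$ sequences, which is the minimum information extension of its own tables, and for which*

$$I_S(P)\le\tfrac12\log n+C\quad\text{for every table }S.$$

Take the weights of Lemma 2 with $D=1$. For $j=1,\dots,k/2$ choose $r_j=j+o(1)$ such that $\{u=r_j\}$ is regular. Let $P$ be flat on the union $Z$ of these sets. By (5),

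$$|Z|\le C2^n/(M\sqrt n)\le n^{4k+5}.$$

The polynomial $\prod_j(u-r_j)^2$ is nonnegative, has degree $k$, and vanishes exactly on $Z$. This is the classical device for recognizing a finitely supported distribution from its moments (Karlin and Studden, 1966). Every extension of all the tables gives this polynomial mean zero, and so is supported on $Z$. Among such distributions $P$ has the greatest entropy.

By (2), it remains to show that

$$U(g\le0)\ge cn^{-1/2}\tag{11}$$

whenever $\deg g\le k$, $E_Pg=0$, and $\hat g(S)=0$ for some $k$-set $S$.

Suppose instead that $\sqrt n\,U(g\le0)\to0$ along a sequence of such $n,g,S$. In particular $g\ne0$. By Lemma 1, write

$$g=G(u),\qquad G(\tau)=\sum_{j=0}^k\tau^jh_j,$$

and scale $g$ so that $\max_j\|h_j\|=1$. The coefficient $h_k$ is a constant.

By (5), the regular levels on which $g\le0$ has conditional probability at least $c_0$ have total size $o(1)$. At every other regular level, (8) gives $\|G(\tau)\|\le C\bar G(\tau)$. These other levels come within $o(1)$ of every point of $[0,k]$, and both sides have bounded Lipschitz constants there. Hence

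$$\|G(\tau)\|\le C\bar G(\tau)+o(1),\qquad0\le\tau\le k.$$

Pass to a subsequence on which the numbers $\bar h_j$ and the inner products of the $h_j^\circ$ converge. Then

$$p(\tau)=\lim\bar G(\tau),\qquad W(\tau)=\lim\|G(\tau)^\circ\|^2$$

are polynomials of degrees at most $k$ and $2k-2$. On $[0,k]$ they satisfy $p\ge0$ and $0\le W\le Cp^2$.

Each of the $k/2$ level sets has probability at least $c$ under $P$. The condition $E_Pg=0$ and (6) therefore force $p(j)=0$ for $j=1,\dots,k/2$. These points are interior to $[0,k]$, so each is a zero of $p$ of order at least two, and of $W$ of order at least four. Thus $W$ has $2k$ zeros, counted with multiplicity, and vanishes identically.

By interpolation, $\|h_j^\circ\|\to0$ for every $j$. The normalization now shows that $p$ is not identically zero. Having $k$ zeros, it has degree exactly $k$, so $\lim h_k\ne0$.

Finally, compare the coefficients of $x_S$ in $g=G(u)$:

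$$0=\hat g(S)=k!\,h_k\prod_{i\in S}a_i+\sum_{j<k}j!\sum_{\substack{T\subset S\\|T|=k-j}}\hat h_j(T)\prod_{i\in S\setminus T}a_i.$$

Every $T$ in the double sum is nonempty, so that sum tends to zero. The first term stays away from zero, since $a_i\ge1$. This contradiction proves (11) and the result.

## VI. THE CONSTRUCTION FOR ODD ORDER

The polynomial used above is a square, and it has no counterpart of odd degree. For odd $k$ we use a product of two factors that change sign together, and we give a small probability to some additional sequences.

**Result 3.** *For fixed odd $k\ge3$ and all large $n$ there is a distribution $P$ which is the minimum information extension of its own tables, and for which $H(P)\le C\log n$ and $I_S(P)\le C\log n$ for every table $S$.*

Take the weights of Lemma 2, with a constant $D$ to be fixed at the end. Put

$$y_i=\tfrac12(1+x_i),\qquad w=\sum y_i,\qquad m=\lfloor n/2\rfloor,\qquad Y=\{w=m\}.$$

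Choose $r\in[0,1]$ such that $Z=Y\cap\{u=r\}$ is regular, and define

$$v_i=a_i-\frac{r+\sum_ja_j}{2m},\qquad v=\sum v_iy_i.$$

On $Y$ we have $v=(u-r)/2$. Since $\sum a_j\le8n$, all $|v_i|\le11$, and $v_i\ge1$ for $i$ in $B=\{1,\dots,m+k-2\}$.

Call $\tau$ a regular value if $Y\cap\{v=\tau\}$ is regular. By Lemma 2, every subinterval of $[-1,1]$ of length $\eta\ge n^{1-D}$ contains at least $\eta M/2$ regular values.

Let $\nu$ be the equal mixture of the following components, of which there are at most $n$:

- the flat distributions on $\{w=m+j\}$, for $1\le j\le k-2$;
- the point masses at $y=0$ and at the unit vectors $y=e_i$, for $i\in B$.

Put $P_0=(1-n^{-3})U_Z+n^{-3}\nu$, and let $P$ be the minimum information extension of the tables of $P_0$.

We first bound the entropy. The polynomial

$$\phi(w)=\prod_{j=1}^{k-2}(m+j-w)$$

is positive for $w\le m$ and, because $k$ is odd, negative for $w\ge m+k-1$. Consider

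$$g^*=\phi(w)\,[v^2+(m-w)\psi^*],\qquad\psi^*=-\sum_{i\in B}\frac{v_i^2y_i}{m-1}+n^3\sum_{i\notin B}y_i.$$

For $y$ supported in $B$, the bracket is a quadratic that vanishes at $0$ and at each $e_i$ and has positive coefficients on all $y_iy_j$. It is nonnegative there, as is $\phi$. For every other $y$ we have $\psi^*>v^2$, so the bracket is nonnegative for $w\le m$ and negative for $w>m$. Hence $g^*\ge0$ everywhere.

Now $g^*$ has degree at most $k$, vanishes on the support of $P_0$, and is positive on $Y\setminus Z$. Therefore $P(Y\setminus Z)=0$. Also $P(w\ne m)\le E_{P_0}(w-m)^2\le1/n$. It follows that

$$H(P)\le\log|Z|+2\log2=O(\log n).$$

We next bound $I_S(P)$ by (2). Let $\deg g\le k$, $E_{P_0}g=0$, and $\hat g(S)=0$. If $g<-n$ anywhere, then $E_Ue^{-g}\ge1$, so we may assume $g\ge-n$. The aim of the first three steps is to bound $g$ on $Y$ by a power of $n$. We write $O^*(X)$ for a quantity bounded in absolute value by $n^CX$, with $C$ independent of $D$. For functions the bound is to hold at every point of the cube.

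*Step 1: division by $\phi$.* The nonnegative function $g+n$ has mean $n$ under $P_0$. Its mean on $Z$, and on each component of $\nu$, is therefore at most $n^5$.

By Lemma 1, write $g+n=G(w-m)$, with coefficients harmonic for $s$. By (8), $\|G(j)\|=O^*(1)$ for $1\le j\le k-2$. Divide $G(\sigma)$ by $\phi(m+\sigma)$ as a polynomial in $\sigma$. The remainder interpolates these $k-2$ values. It is pointwise $O^*(1)$ at $\sigma=w-m$, since $\max|h|\le Cn^{k/2}\|h\|$ in degree at most $k$. In the quotient, the coefficient of $\sigma^j$ has degree at most $2-j$. Thus

$$g=\phi(w)q+O^*(1),\qquad\deg q\le2.$$

On $Y$ we have $\phi=(k-2)!$. After adding a constant $O^*(1)$ to $q$, we may assume that $q\ge0$ on $Y$ and $E_Zq=O^*(1)$.

*Step 2: the form of $q$.* Lemma 1 for $(s,u)$ gives

$$q=h_0+vh_1+\alpha v^2+(m-w)\psi,$$

with $h_0,h_1$ harmonic, $\alpha$ constant, and $\psi=\psi_0+\sum\psi_iy_i$. At each regular value, (8) applies to $F(\tau)=h_0+\tau h_1+\alpha\tau^2$. At $\tau=0$ it gives $\|h_0\|=O^*(1)$.

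Let $n^{1-D}\le\eta\le\frac12$. At a regular value in $[-2\eta,-\eta]$, the inequality $\bar F\ge0$ gives $\eta\bar h_1\le\|h_0\|+4\eta^2|\alpha|$. At a regular value in $[\eta,2\eta]$, the inequality $\|F\|\le C\bar F$ then gives

$$\eta\|h_1\|\le C(\|h_0\|+\eta^2|\alpha|).$$

Writing $\Delta=\eta^{-1}+\eta|\alpha|$, we conclude that

$$g=\phi(w)\,[\alpha v^2+(m-w)\psi]+O^*(\Delta).\tag{12}$$

*Step 3: use of the missing coefficient.* We claim that $\alpha=O^*(\Delta)$. A point of $Y$ supported in $B$ has $v\ge m$. Evaluating (12) there and using $g\ge-n$ proves the claim when $\alpha<0$. Suppose then that $\alpha\ge0$.

At $y=0$ and at $y=e_i$, $i\in B$, we have $g=O^*(1)$. Hence

$$\psi_0=O^*(\Delta),\qquad\psi_i=-\frac{\alpha v_i^2}{m-1}+O^*(\Delta)\quad(i\in B).$$

For $i\notin B$, evaluate (12) at the indicator of $B\cup\{i\}$. There $w=m+k-1$, $\phi\le-1$, $v\ge n/3$, and $\psi\le\psi_i+O^*(\Delta)$. Since $g\ge-n$,

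$$(k-1)\psi_i\ge\alpha n^2/9-O^*(\Delta)\quad(i\notin B).$$

The coefficient of $x_S$ in the main term of (12) is $-2^{-k}(k-2)!\,K_S$, where

$$K_S=2\alpha\sum_{\{i,j\}\subset S}v_iv_j-(k-1)\sum_{i\in S}\psi_i.$$

Since $\hat g(S)=0$, we have $K_S=O^*(\Delta)$. If $S\subset B$, the estimates above give $K_S\ge2\alpha-O^*(\Delta)$. Otherwise they give $K_S\le(C-n^2/9)\alpha+O^*(\Delta)$. The claim follows in either case.

We have shown that $|\alpha|\le n^{C_1}(\eta^{-1}+\eta|\alpha|)$. Taking $\eta=n^{-C_1-1}$ gives $|\alpha|\le2n^{2C_1+1}$, and then (12) gives

$$\max_Y|g|\le n^{C_2}.$$

The positive constants $C_1,C_2$ depend only on $k$. We now fix $D=\max(C_1,C_2)+2$, which permits this choice of $\eta$.

*Step 4: nearby levels.* Expand afresh on $Y$, writing $g=G(v)$ with $G(\tau)=\sum_{j\le k}\tau^jh_j$ and coefficients harmonic for $(s,u)$. Apply (9) at $k+1$ regular values in $[-1,1]$ separated by a constant. Interpolation gives $\|h_j\|\le Cn^{C_2}$. Consequently

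$$\|G(\tau)-h_0\|\le1\quad\text{for }0\le\tau\le\eta'=n^{-C_2-1}.$$

The conditions $E_{P_0}g=0$ and $g\ge-n$ imply $E_Zg\le1$. By (6), $\bar h_0\le1+\epsilon_n\|h_0^\circ\|$. At every regular $\tau\in[0,\eta']$, (7) therefore shows that on at least a fraction $c_0$ of the level set

$$g\le\bar h_0+1-c_0(\|h_0^\circ\|-1)\le3.$$

There are at least $\eta'M/2$ such levels, and each has probability at least $c/(Mn)$ under $U$. Hence $E_Ue^{-g}\ge c\eta'/n$. By (2),

$$I_S(P)\le(C_2+2)\log n+C,$$

which proves the result.

## VII. THE CLOSENESS OF THE RESULTING APPROXIMATIONS

If $P'$ is the minimum information extension of some tables of $P$, then $I_{P-P'}=I(P)-I(P')$ (Csiszár, 1975). When the table on $S$ is not among them, it follows that

$$I_{P-P'}\ge I(P)-I_S(P).\tag{13}$$

The same bound holds for every distribution $P'$ that is a product of nonnegative factors, each depending only on the variables of a table other than $S$. Indeed, if $Q$ attains $I_S(P)$, then

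$$E_P\log P'=E_Q\log P'\le-H(Q),$$

and (13) follows. This covers all of Lewis's product approximations whose factors involve at most $k$ variables, since they use at most $n$ tables.

The flat distribution needs no storage and has closeness $I(P)$. For our examples, then, no such approximation improves on storing nothing by more than $O(\log n)$, although the full set of tables gives the distribution exactly. These conclusions concern minimum information extensions and products of factors. They do not exclude a special code for a particular distribution.

*Example 1.* For $k=2$, the distribution of Result 2 is flat on the solutions of one equation $\sum a_ix_i=r$. There are only polynomially many solutions, so every table entry can be stored exactly in $O(\log n)$ digits. Table I collects the bounds, which have the same form for every fixed even $k$.

TABLE I

| Tables stored | Information retained | Closeness $I_{P-P'}$ |
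|---|---|---|
| None | $0$ | $I(P)$ |
| Best proper selection | $\frac12\log n+O(1)$ | $I(P)-\frac12\log n+O(1)$ |
| All | $I(P)=n\log2-O(\log n)$ | $0$ |

*Example 2.* The level $\frac12\log n$ is a threshold. Fix $\epsilon>0$, and suppose that every proper selection from the tables of some distribution retains at most $(\frac12-\epsilon)\log n$. By (3), some table can then be discarded at a cost of only $O(n^{-\epsilon}\log n)$. For even $k$, once the allowance is raised to $\frac12\log n+C$, the cheapest table can cost $n\log2-O(\log n)$.
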